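# Zero Patterns That Make the Iteration for $AXB=C$, $X\ge0$ Exponentially Slow with Gaussian Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Ma gave a globally convergent iteration for $AXB=C$ subject to $DXE\ge F$. We study it for the constraint $X\ge0$ when $A$ and $B^T$ are independent Gaussian $(n-r)\times n$ matrices. Let $K\log n\le r\le n/20$ and $n\le N\le e^{cn}$, where $K$ and $c$ are absolute constants. We construct a zero pattern, depending only on $n,r,N$, and plant a random nonnegative solution with that pattern. With probability at least $0.99-o(1)$, the solution is unique and the squared error after $N$ steps is $\Omega(nr/\log N)$. The initial squared error has mean at most $8nr$. The lower bound holds for every $(N+1)$-Lipschitz function of $A^+CB^+$, and for this class it is optimal up to a factor $O(\log n)$. A slightly weaker bound holds for $2\le r<K\log n$. For $r=1$, and for the one-sided equation, the same random model gives a polynomial iteration bound for every pattern.

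## 1. Introduction

Our subject is the constrained matrix equation

$$AXB=C,\qquad DXE\ge F, \tag{1}$$

with real data, an unknown matrix $X$, and an entrywise inequality. All our results concern the case $D=E=I$, $F=0$, that is,

$$AXB=C,\qquad X\ge0 . \tag{2}$$

Building on the work of Peng et al. [2] on one-sided equations, Huang and Ma [1] proposed an iteration for (1) that solves one least squares problem per step. Their convergence theorem gives no rate. The method is a matrix form of the fixed matrix iteration for linear inequalities (see [3]), and for (2) it is the method of alternating projections. On solvable instances it therefore converges linearly, with a factor governed by Hoffman's constant (see [4, 5]).

It is classical that projection methods can need exponentially many steps on specially built coefficients (see [6]). The known results for random coefficients point the other way. Unstructured Gaussian systems of inequalities have polynomial condition numbers with high probability (see [7]). For suitable random 0–1 matrices $A$ and $B$, a matrix with few nonzeros in each row and column can be recovered stably from $AXB$ (see [8]).

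One might therefore hope to add to [1] a polynomial iteration bound for Gaussian $A$ and $B$. We show that this is impossible in the following model.

**The model.** Fix $1\le r<n$ and a set $S\subseteq\{1,\dots,n\}^2$. Let $A$ and $B^T$ be independent Gaussian $(n-r)\times n$ matrices. Let $X^*$ be independent of them and vanish on $S$. Its other entries are independent, with density $f(x)=2\sin^2\pi x$ on $[1,2]$. Put $C=AX^*B$. As in the experiments of [1], the iteration starts at $X_0=A^+CB^+$.

In this model $\mathbb E\|X_0-X^*\|^2\le8nr$, and we prove the following.

* Let $K\log n\le r\le n/20$ and $n\le N\le e^{cn}$. There is a set $S=S(n,r,N)$ such that, with probability at least $0.99-o(1)$, the matrix $X^*$ is the only solution and $\|X_N-X^*\|^2=\Omega(nr/\log N)$. For $r=\lfloor n/20\rfloor$, the set $S$ is a union of five rectangles (Theorems 6 and 10).
* For $2\le r<K\log n$ and $n\le N\le e^{cn/\log n}$, the same holds with the bound divided by $\log n$.
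* These bounds hold for every $(N+1)$-Lipschitz function of $X_0$. For that class, and among patterns that give a unique solution, the first bound is optimal up to a factor $O(\log n)$ (Theorem 11).
* If $r=1$, or if $B$ is replaced by $I$, then for each $S$ the iteration has a polynomial rate with probability $1-o(1)$ (Example 13).

We know of no earlier superpolynomial lower bound for (2) with Gaussian coefficients and a solution chosen independently of them.

Several ideas come from elsewhere. The linear map behind Section 2 is the completion matrix of Singer and Cucuringu [9]. Lemma 4 is a relative of the singular value decay of matrices with displacement structure [10]. Lemma 9 adapts the proof of the van Trees inequality [11]. The determinant argument in Theorem 11 follows Lück [12], whose $1/\log$ bound for group rings was shown to be nearly sharp by Grabowski [13].

We use the following notation. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $A^+$ is the Moore–Penrose inverse. The matrix $[X]_+$ is the entrywise positive part of $X$, and $X_S$ agrees with $X$ on $S$ and is zero elsewhere. A Gaussian matrix has independent standard normal entries. Logarithms are natural and $N$ is an integer. All constants are absolute, $n$ is sufficiently large, and $o(1)$ tends to zero as $n\to\infty$, uniformly in the other parameters.

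Section 2 turns (2) into a linear system for a family of $r\times r$ matrices. Section 3 constructs such systems with no nonzero solution but many approximate solutions. The bounds for the iteration are proved in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2. Transforming the Problem into a Block System

We begin with the facts about Gaussian matrices that we need.

**Lemma 1.** *Let $G$ be a Gaussian $p\times q$ matrix and let $t>0$.*

(i) (See Theorem II.13 in [14].) *If $p\ge q$, all singular values of $G$ lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.*

(ii) (See [15].) *The rows of $G$ fail to span $\mathbb R^q$ positively with probability $2^{1-p}\sum_{i<q}\binom{p-1}{i}$.*

(iii) *If $p=q$, then $|\det G|\ge(c_1\sqrt p)^p$ with probability at least $1-e^{-p}$, for a constant $0<c_1\le1$.*

(iv) *If $Z\in\mathbb C^{q\times p}$ is fixed and $\|Zw\|\ge\|w\|$ for all $w$, then $\Pr(\|(GZ)^{-1}\|_2>t)\le2p^{3/2}/t$.*

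(v) *If $\varphi$ is a nonzero real polynomial with lexicographically leading coefficient $\varphi_*$, then $\mathbb E\log|\varphi(G)|\ge\log|\varphi_*|-\deg\varphi$.*

*Proof of (iii)–(v).* For (iii), $|\det G|$ is distributed as a product of independent variables $\chi_1,\dots,\chi_p$, and $\mathbb E\chi_i^{-1/2}=O(i^{-1/4})$. Apply Markov's inequality to $|\det G|^{-1/2}$ and use $p!\ge(p/e)^p$.

In the event of (iv), some row $g^TZ$ of $GZ$ is within $\sqrt p/t$ of the span of the others. Condition on the other rows and choose a unit vector $w$ that they annihilate. Then $|g^TZw|\le\sqrt p/t$. The real or the imaginary part of $Zw$ has norm at least $2^{-1/2}$, so this has probability at most $2\sqrt p/t$. Now sum over the rows.

For (v), a standard normal $g$ satisfies $\mathbb E\log|g-\zeta|\ge\mathbb E\log|g|>-1$ for every $\zeta\in\mathbb C$. Factor $\varphi$ as a polynomial in its first variable and apply induction to the leading coefficient. □

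Let $\mathcal P(X)=A^+AXBB^+$. This is an orthogonal projection with kernel $\mathcal L=\{H:AHB=0\}$, and $X_0=\mathcal PX^*$. Since $\mathbb E\,A^+A=\mathbb E\,BB^+=(1-r/n)I$,

$$\mathbb E\|X_0-X^*\|^2=\bigl(1-(1-r/n)^2\bigr)\,\mathbb E\|X^*\|^2\le8nr. \tag{3}$$

The kernels of $A$ and $B^T$ are independent and uniformly distributed. We may therefore take them to be the ranges of independent Gaussian $n\times r$ matrices $U$ and $V$, with rows $u_i^T$ and $v_j^T$. Then $\mathcal L$ has dimension $2nr-r^2$ and consists of the matrices

$$H_{ij}=u_i^T\alpha_j-\beta_i^Tv_j,\qquad \alpha_j,\beta_i\in\mathbb R^r. \tag{4}$$

With probability $1-o(1)$ we have $\|U\|_2,\|V\|_2\le3\sqrt n$. We include this event in all statements of probability $1-o(1)$.

A *layout* is a finite family of *blocks* $a$, one of which is called $0$. Each block has a row set $I_a$ and a column set $J_a$, and every row and column belongs to some block. The pattern of the layout is

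$$S=\bigcup_a I_a\times J_a .$$

A row or column is *private* if it belongs to just one block, and *shared* otherwise. We require each block to have at least

$$s=\max\{3r,\lceil K_1\log n\rceil\}$$

private rows and at least $s$ private columns, where $K_1$ is a large constant. Some columns $j$, each shared by block $0$ and exactly one other block $b(j)$, are designated *test columns*.

The *block system* has an unknown $M_a\in\mathbb R^{r\times r}$ for each block, with $M_0=0$. Its equations are

$$\begin{aligned}u_i^T(M_a-M_b)&=0&&(i\in I_a\cap I_b),\\ (M_a-M_b)v_j&=0&&(j\in J_a\cap J_b,\ j\text{ not a test column}).\end{aligned} \tag{5}$$

For a solution $M=(M_a)$, define its norm and its *defect* by

$$\|M\|^2=\sum_a\|M_a\|^2,\qquad \operatorname{def}(M)^2=\sum_{j\text{ test}}\|M_{b(j)}v_j\|^2 .$$

**Lemma 2.** *For a fixed layout, the following hold with probability $1-o(1)$.*

(a) *If $M=0$ is the only solution of (5) with zero defect, then $H=0$ is the only $H\in\mathcal L$ with $H_S\ge0$.*

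(b) *There is a linear map $M\mapsto H$ from the solutions of (5) to $\mathcal L$ with $\|H\|\ge\|M\|$ and $\|H_S\|\le3\sqrt n\operatorname{def}(M)$.*

*Proof.* For each block choose $s$ private rows and $s$ private columns, and let $U_a$ and $V_a$ be the corresponding $s\times r$ submatrices of $U$ and $V$. Since $s\ge3r$, Lemma 1(i) and (ii) show that each of them has least singular value at least $1$ and positively spanning rows, except with probability $e^{-\Omega(s)}$. There are at most $n$ blocks, so for large $K_1$ this holds for all of them with probability $1-o(1)$.

(a) Write $H$ as in (4) and fix a block $a$. Positive spanning gives strictly positive numbers $y_i$ and $y_j'$ with

$$\sum_{i\in I_a}y_iu_i=0,\qquad\sum_{j\in J_a}y'_jv_j=0.$$

Thus $\sum_{I_a\times J_a}y_iy_j'H_{ij}=0$. All terms are nonnegative, so $u_i^T\alpha_j=\beta_i^Tv_j$ on $I_a\times J_a$.

The $u_i$ with $i\in I_a$ span $\mathbb R^r$. Solving for $\alpha_j$ therefore gives one matrix $M_a$ with $\alpha_j=M_av_j$ for all $j\in J_a$. These $v_j$ also span, so $\beta_i^T=u_i^TM_a$ for $i\in I_a$. The family $(M_a-M_0)$ now solves (5) with zero defect. Hence all $M_a$ are equal, and (4) gives $H=0$.

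(b) Assign to each row $i$ a block $a(i)$ containing it. Assign to each column $j$ a block $b(j)$ containing it, keeping the given $b(j)$ for test columns. Put

$$H_{ij}=u_i^T\bigl(M_{b(j)}-M_{a(i)}\bigr)v_j .$$

This has the form (4). By (5), an entry in $I_a\times J_a$ vanishes unless $a=0$ and $j$ is a test column, in which case it equals $u_i^TM_{b(j)}v_j$. So $\|H_S\|\le\|U\|_2\operatorname{def}(M)$. Finally, $H$ contains the disjoint submatrices $U_0M_aV_a^T$, and $\|U_0M_aV_a^T\|\ge\|M_a\|$. □

## 3. The Solutions of the Block System

We now look for layouts in which zero defect forces $M=0$, while many solutions have exponentially small defect. For large $r$ we use the following random matrix.

Fix $P\in\mathbb R^{r\times d}$ with orthonormal columns. Let $\Gamma'$, $\Gamma''$ and $G$ be independent Gaussian matrices with $r$ columns and with $\lfloor r/2\rfloor$, $\lceil r/2\rceil$ and $d$ rows. Define $\Pi\in\mathbb R^{r\times r}$ and the *link* $T\in\mathbb R^{d\times d}$ by

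$$\Gamma'\Pi=0,\qquad\Gamma''\Pi=\Gamma'',\qquad T=(G\Pi P)^{-1}GP. \tag{6}$$

**Lemma 3.** *There is a constant $\varepsilon_0>0$ with the following property. Let $6\log n\le d\le\varepsilon_0r$ and $d\ell\le n$. Then $[P,\Pi P]$ has rank $2d$ almost surely. Moreover, with probability $1-O(n^{-2})$, a product $R=T_1\cdots T_\ell$ of $\ell\ge1$ independent links has an invariant subspace $\mathcal E\subseteq\mathbb R^d$ with*

$$\dim\mathcal E\ge3d/4,\qquad\|R^\tau x\|\le n^{13}2^{-\ell\tau}\|x\|\quad(x\in\mathcal E,\ \tau=0,1,\dots).$$

*Proof.* In Steps 1 and 2, each estimate for a single link fails with probability $O(e^{-d/2})=O(n^{-3})$. We may thus assume these estimates for all $\ell$ links.

*Step 1: $\Pi$ expands the range of $P$.* By orthogonal invariance, let $P$ consist of the first $d$ coordinate vectors. Let $\Gamma$ be $\Gamma'$ stacked on $\Gamma''$, and split its columns as $\Gamma=[\Gamma_1,\Gamma_2]$, with $d$ columns in $\Gamma_1$. Let $\Sigma$ consist of the last $r-d$ rows of $\Pi P$. For $x\in\mathbb R^d$, let $y$ consist of the first $d$ entries of $\Pi Px$. Then (6) gives

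$$\Gamma_2\Sigma x=\begin{pmatrix}-\Gamma_1'y\\ \Gamma_1''(x-y)\end{pmatrix}. \tag{7}$$

Almost surely the right side is nonzero for all $x\ne0$. So $\Sigma$ is injective, which proves the rank assertion. For small $\varepsilon_0$, Lemma 1(i) shows that $\Gamma_1'$ and $\Gamma_1''$ have least singular value at least $\sqrt r/2$. The vector (7) then has norm at least $\sqrt{r/8}\,\|x\|$.

This vector lies in the $2d$-dimensional space $\mathcal Z=\operatorname{range}\Gamma_1'\oplus\operatorname{range}\Gamma_1''$. Given $\Gamma_1$, the components of $\Gamma_2$ in $\mathcal Z$ and in $\mathcal Z^\perp$ are independent Gaussian matrices. The second has a $d$-dimensional kernel, which contains $\Sigma x$. On that kernel the first acts as a Gaussian $2d\times d$ matrix, of norm at most $4\sqrt d$. Therefore

$$\|\Sigma x\|\ge\Lambda\|x\|,\qquad\Lambda=\tfrac1{12}\sqrt{r/d}. \tag{8}$$

*Step 2: most eigenvalues are small.* Write $\Pi P=OZ$, where $O$ has orthonormal columns and $Z$ is square. By (8), $\|Z^{-1}\|_2\le1/\Lambda$. Given $\Pi$, each of $GO$ and $GP$ is Gaussian. By Lemma 1, both have norm at most $3\sqrt d$, and $|\det GO|\ge(c_1\sqrt d)^d$. Put $K_2=3/c_1$. The exterior powers of $T=Z^{-1}(GO)^{-1}GP$ satisfy

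$$\|\wedge^jT\|_2\le\Lambda^{-j}\,\frac{\|GO\|_2^{d-j}}{|\det GO|}\,\|GP\|_2^j\le K_2^d\Lambda^{-j}. \tag{9}$$

Choose $\varepsilon_0$ so that $\Lambda\ge4K_2^4$, and put $\rho_0=4^{-\ell}$. If $j$ eigenvalues of $R$ have modulus at least $\rho_0$, then

$$4^{-\ell j}\le\|\wedge^jR\|_2\le(K_2^d\Lambda^{-j})^\ell .$$

This forces $j\le d/4$. Taking $j=1$ in (9) also gives $\|R\|_2\le K_2^n$.

*Step 3: a circle with a small resolvent.* Write $R=T_1W$, and let $G$ and $\Pi$ belong to the first link. For $z\ne0$,

$$z(zI-R)^{-1}=(GZ_z)^{-1}G\Pi P,\qquad Z_z=\Pi P-z^{-1}PW. \tag{10}$$

Except with probability $O(n^{-3})$, Lemma 1(i) and (iv) give $\|G\|_2,\|\Gamma\|_2\le3\sqrt n$ and $\|\Gamma^{-1}\|_2\le n^{9/2}$. Then $\|G\Pi P\|_2\le n^6$.

The last $r-d$ rows of $Z_z$ form $\Sigma$, and $G$ is independent of $\Pi$ and $W$. Conditionally on any $\Pi$ satisfying (8) and any $W$, Lemma 1(iv) gives

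$$\mathbb E\min\{\|(GZ_z)^{-1}\|_2,\ e^{n^3}\}\le1+2n^{9/2}.$$

Let $\psi(z)$ be the spectral norm of the left side of (10). Average over $z=\rho e^{i\theta}$, with $\rho$ uniform in $[\rho_0,2\rho_0]$ and $\theta$ uniform. By Markov's inequality, the average of $\min\{\psi,e^{n^3}\}$ is at most $n^{25/2}$, except with probability $O(n^{-2})$.

At least half of the radii $\rho$ are at distance at least $\rho_0/(4d)$ from the modulus of every eigenvalue. On these circles,

$$\psi(z)\le\frac{\|zI-R\|_2^{d-1}}{|\det(zI-R)|}\le(1+K_2^n)^d(4d\,4^\ell)^d\le e^{n^3}.$$

So on one of them the mean of $\psi$ is at most $2n^{25/2}\le n^{13}$. Let $\mathcal E$ be the real spectral subspace for the eigenvalues inside this circle. By Step 2, $\dim\mathcal E\ge3d/4$. For $x\in\mathcal E$,

$$R^\tau x=\frac1{2\pi i}\oint_{|z|=\rho}z^\tau(zI-R)^{-1}x\,dz .$$

Since $\rho\le2\cdot4^{-\ell}\le2^{-\ell}$, the estimate follows. □

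Two such products will act from opposite sides in a Stein equation.

**Lemma 4.** *Let $d=4\tau\mu$ with positive integers $\tau,\mu$. Let $R,R'\in\mathbb R^{d\times d}$ and $\Theta,\Theta'\in\mathbb R^{d\times\mu}$, with $\operatorname{rank}\Theta=\mu$. Let $\mathcal X$ be the space of matrices $\Xi$ such that*

$$\Xi-R\,\Xi R'^T=\Theta\Phi\quad\text{for some }\Phi\in\mathbb R^{\mu\times d}. \tag{11}$$

(a) *For $(R,R',\Theta,\Theta')$ outside the zero set of a nonzero polynomial, the map $\Xi\mapsto\Xi\Theta'$ is injective on $\mathcal X$.*

(b) *Suppose that $R$ and $R'$ have invariant subspaces $\mathcal E$ and $\mathcal E'$, of dimension at least $3d/4$, on which their $\tau$th powers have norm at most $\omega$. Then $\|\Xi\Theta'\|\le\omega^2\|\Theta'\|_2\|\Xi\|$ on a subspace of $\mathcal X$ of dimension at least $\tau\mu^2$.*

*Proof.* (a) Equation (11) and $\Xi\Theta'=0$ form a square linear system in $(\Xi,\Phi)$, so one nonsingular instance suffices. Take distinct $z_1,\dots,z_{4\tau}\in(0,1)$ and put

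$$R=R'=\operatorname{diag}(z_i)\otimes I_\mu,\qquad\Theta=\Theta'=(1,\dots,1)^T\otimes I_\mu .$$

In $\mu\times\mu$ blocks the system reads $\Xi_{ij}=\Phi_j/(1-z_iz_j)$ and $\sum_j\Xi_{ij}=0$. The Cauchy matrix $(1/(1-z_iz_j))$ is nonsingular, so $\Phi=0$ and $\Xi=0$.

(b) Consider pairs $(\Xi,\Phi)$ all of whose rows lie in $\mathcal E'$. The rows of both sides of (11) then lie in $\mathcal E'$. So the pairs that satisfy (11) form a space of dimension at least

$$(d+\mu)\dim\mathcal E'-d\dim\mathcal E'\ge3\tau\mu^2 .$$

Impose $\Phi(R'^T)^i\Theta'=0$ for $0\le i<\tau$, which is $\tau\mu^2$ linear conditions. Require also that the columns of $\Xi(R'^T)^\tau\Theta'$ lie in $\mathcal E$, which is at most $\mu d/4=\tau\mu^2$ conditions. At least $\tau\mu^2$ dimensions remain, and $\Xi$ determines $\Phi$. Iterating (11) gives

$$\Xi\Theta'=R^\tau\,\Xi(R'^T)^\tau\Theta'+\sum_{i<\tau}R^i\Theta\Phi(R'^T)^i\Theta'=R^\tau\,\Xi(R'^T)^\tau\Theta' .$$

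Each of the two powers contributes a factor at most $\omega$. □

For small $r$ we use a planar link instead.

**Lemma 5.** *Let $g_1,\dots,g_4$ be independent Gaussian vectors in $\mathbb R^2$. Define linear maps $x\mapsto y$ and $x\mapsto Tx$ by*

$$g_1^Ty=g_2^T(y-x)=g_3^T(Tx-y)=g_4^T(Tx-x)=0. \tag{12}$$

*For a unit vector $x$, the law of $\log\|Tx\|$ does not depend on $x$, and it has a finite mean $\gamma>0$.*

*Proof.* Rotation invariance gives the first assertion. Integrability follows from Lemma 1(v), since $\|Tx\|^2$ is a nonzero rational function of the $g_i$.

Condition on $g_1,g_2,g_3$, and consider the line through $y$ with normal $g_3$. Choose isometric complex coordinates in which this line is the real axis and $x=it$ with $t>0$. Let $\zeta=\zeta_1+i\zeta_2$ be the position of the old origin, so that $\zeta_1^2+(t-\zeta_2)^2=1$.

The point $Tx$ is where a uniformly directed line through $x$ meets the real axis. Its law is the harmonic measure seen from $it$. By Poisson's formula, the conditional mean of $\log\|Tx\|$ is

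$$\tfrac12\log\bigl(\zeta_1^2+(t+|\zeta_2|)^2\bigr)=\tfrac12\log\bigl(1+4t\max\{\zeta_2,0\}\bigr).$$

This is nonnegative, and it is positive when the line misses the segment from the old origin to $x$. That event has positive probability, because $y$ is almost surely off the segment. □

We can now build the patterns.

**Theorem 6.** *There are constants $c,K>0$ with the following property. Let $2\le r\le n/20$. Put $\lambda=1$ if $r\ge K\log n$, and $\lambda=\log n$ otherwise. For $n\le N\le e^{cn/\lambda}$ there is a set $S=S(n,r,N)$ such that, with probability $1-o(1)$:*

(a) *$H=0$ is the only $H\in\mathcal L$ with $H_S\ge0$;*

(b) *$\|H_S\|\le N^{-2}\|H\|$ on a subspace of $\mathcal L$ of dimension at least $c\,nr/(\lambda\log N)$.*

*For $r=\lfloor n/20\rfloor$, the set $S$ is a union of five rectangles $I_a\times J_a$.*

*Proof.* In both cases below, the listed groups of shared rows and columns are disjoint. Each block receives $s$ private rows and columns, and any that are left over become private to block $0$.

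*Case 1: $r\ge K\log n$.* Put $m=\lceil30\log N\rceil$, $d_0=\lfloor\varepsilon_0r/4\rfloor$, and

$$\tau=\min\{m,d_0\},\quad\mu=\lfloor d_0/\tau\rfloor,\quad d=4\tau\mu,\quad\ell=\lceil m/\tau\rceil,\quad h=\lfloor n/(20r\ell)\rfloor .$$

Then $2d_0\le d\le\varepsilon_0r$ and $m\le\ell\tau\le2m$. For large $K$ we have $s=3r$ and $d\ge6\log n$. Either $\ell=1$, or $\tau=d_0$ and $r\ell=O(\log N)$. So $h\ge1$ if $c$ is small, and then $d\ell\le n$.

Besides block $0$, take $h$ cycles of blocks $a_1,b_1,\dots,a_{2\ell},b_{2\ell}$, and write $a_{2\ell+1}=a_1$. One set of $r-d$ rows and one set of $r-d$ columns are shared by block $0$ and all blocks $a_i$ of all cycles. Within each cycle, share as follows.

1. For $i\le\ell$, the pairs $\{0,b_i\}$, $\{a_i,b_i\}$ and $\{b_i,a_{i+1}\}$ share $\lfloor r/2\rfloor$, $\lceil r/2\rceil$ and $d$ rows, respectively. As the one exception, $\{b_1,a_2\}$ shares only $d-\mu$ rows.
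2. For $i>\ell$, the corresponding pairs share $\lfloor r/2\rfloor$, $\lceil r/2\rceil$ and $d$ columns.
3. Blocks $0$ and $a_1$ share $\mu$ test columns.

The number of rows needed, and also the number of columns, is at most

$$3r(4h\ell+1)+r+2rh\ell+h\mu\le19rh\ell\le n .$$

If $r=\lfloor n/20\rfloor$ and $c$ is small, then $\ell=h=1$ and there are five blocks.

We solve (5) in one cycle. The common rows and columns say that $M_{a_i}=P\,\Xi_iQ^T$, where $P,Q\in\mathbb R^{r\times d}$ are orthonormal bases of the kernels of the corresponding submatrices of $U$ and $V$. Condition on $P$ and $Q$.

For $2\le i\le\ell$, the rows in item 1 give

$$M_{b_i}=\Pi_iM_{a_i},\qquad\Xi_i=T_i\Xi_{i+1},$$

where $T_i$ is a link (6). For $i>\ell$, transposition gives $M_{b_i}=M_{a_i}\Pi_i^T$ and $\Xi_i=\Xi_{i+1}T_i^T$, with links formed from $Q$.

For $i=1$, complete the $d-\mu$ rows to a matrix $G_1$ by adding $\mu$ auxiliary independent Gaussian rows. The condition becomes $\Xi_1-T_1\Xi_2=\Theta\Phi$ for some $\Phi$, where $\Theta$ consists of the last $\mu$ columns of $(G_1\Pi_1P)^{-1}$.

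Thus $\Xi=\Xi_1$ determines all matrices of the cycle, and the only condition on it is (11), with

$$R=T_1\cdots T_\ell,\qquad R'=T_{\ell+1}\cdots T_{2\ell}.$$

The links are independent. The cycle contributes $\|\Xi\Theta'\|^2$ to the squared defect, where $\Theta'$ has the columns $Q^Tv_j$ for its test columns $j$. It contributes at least $\|\Xi\|^2$ to $\|M\|^2$.

To prove (a), condition also on the $\Pi_i$. By the rank assertion in Lemma 3, the matrices $G\Pi P$ and $GP$ of all the links (with $Q$ in place of $P$ for $i>\ell$), together with $\Theta'$, have a joint density. The quadruple $(R,R',\Theta,\Theta')$ is a rational function of these matrices, and it takes every value with $\operatorname{rank}\Theta=\mu$. Hence it almost surely avoids the zero set in Lemma 4(a). Zero defect then forces $M=0$, and Lemma 2(a) applies.

To prove (b), apply Lemma 3 to the $2h\le n$ products. Then apply Lemma 4(b) in each cycle, with $\omega=n^{13}2^{-\ell\tau}$, and use Lemma 2(b). We obtain

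$$\|H_S\|\le9n^{27}4^{-m}\|H\|\le N^{-2}\|H\|$$

on a subspace of dimension at least

$$h\tau\mu^2=\frac{hd^2}{16\tau}\ge\frac{n}{40r\ell}\cdot\frac{d_0^2}{4\tau}\ge\frac{nd_0^2}{320\,rm}\ge\frac{c\,nr}{\log N}.$$

*Case 2: $2\le r<K\log n$.* Here $s=O(\log n)$. Put $\ell=\lceil8\gamma^{-1}\log N\rceil$ and $h=\lfloor n/(20s\ell)\rfloor$. Again $h\ge1$ if $c$ is small.

Besides block $0$, take $h$ chains of blocks $a_1,b_1,\dots,a_\ell,b_\ell,a_{\ell+1}$. One set of $r-2$ rows is shared by all blocks. In each chain, each of the pairs

$$\{b_i,0\},\quad\{b_i,a_i\},\quad\{a_{i+1},b_i\},\quad\{a_{i+1},a_i\}$$

shares one further row, and blocks $0$ and $a_1$ share $r$ test columns. Fewer than $20sh\ell\le n$ rows and columns are needed.

The common rows give $M_a=P\,\Xi_a$, where $P\in\mathbb R^{r\times2}$ has orthonormal columns. The other rows impose (12) on each column. So $\Xi_{a_{i+1}}=T_i\Xi_{a_i}$ with independent planar links $T_i$, and $\Xi_{a_1}$ determines the chain. The $r$ test vectors $v_j$ form a basis almost surely. Zero defect therefore forces $\Xi_{a_1}=0$, and (a) follows from Lemma 2(a).

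By Lemma 5, $\log\|T_\ell\cdots T_1e_1\|$ is a sum of $\ell$ independent identically distributed variables with mean $\gamma$. By the law of large numbers it exceeds $\gamma\ell/2\ge4\log N$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ this happens in at least half of the chains.

In those chains take $\Xi_{a_1}=e_1w^T$, with an arbitrary $w\in\mathbb R^r$ for each chain. In the others take $\Xi_{a_1}=0$. Then $\operatorname{def}(M)\le3\sqrt n\,N^{-4}\|M\|$. Lemma 2(b) gives $\|H_S\|\le9nN^{-4}\|H\|\le N^{-2}\|H\|$ on a subspace of dimension at least $hr/2\ge c\,nr/(\log n\log N)$. □

## 4. Iterative Method and Lower Bounds

For problem (2), the least squares step of Algorithm 8 in [1] minimizes $\|(I-\mathcal P)W-Y_k\|$ and adds $(I-\mathcal P)W$ to the current matrix. Since $I-\mathcal P$ is an orthogonal projection, the increment is $(I-\mathcal P)Y_k$. With zero initial parameter, the method takes the following form.

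**Algorithm 7** (the Huang–Ma iteration for (2)).

*Step 0.* Set $X_0=A^+CB^+$, $Y_0=[-X_0]_+$, $Z_0=[X_0]_+$ and $k=0$. Choose $\varepsilon>0$.

*Step 1.* Compute

$$X_{k+1}=X_k+(I-\mathcal P)Y_k=X_0+(I-\mathcal P)[X_k]_+, \tag{13}$$

and set $Y_{k+1}=[-X_{k+1}]_+$ and $Z_{k+1}=[X_{k+1}]_+$.

*Step 2.* Stop when $\|Y_{k+1}-Y_k\|$ or $\|Z_{k+1}-Z_k\|$ is at most $\varepsilon$. Otherwise increase $k$ and repeat Step 1.

We write $X_k$ for the whole sequence (13), whether or not the test has been met.

**Lemma 8.** *For fixed $A$ and $B$, the matrix $X_k$ is a $(k+1)$-Lipschitz function of $X_0$. Every solution $\widehat X$ of (2) satisfies*

$$\|X_{k+1}-\widehat X\|^2\le\|X_k-\widehat X\|^2-\|Y_k\|^2. \tag{14}$$

*Proof.* The maps $[\cdot]_+$ and $I-\mathcal P$ are nonexpansive, so the first claim follows from (13) by induction. For the second, combine $X_{k+1}-\widehat X=(I-\mathcal P)(Z_k-\widehat X)$ with

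$$\|X_k-\widehat X\|^2=\|Z_k-\widehat X\|^2+\|Y_k\|^2+2\langle Y_k,\widehat X\rangle .\qquad\square$$

The next lemma shows that a Lipschitz method cannot resolve the directions found in Theorem 6(b).

**Lemma 9.** *Fix $A$ and $B$. Suppose that $\|H_S\|\le\eta\|H\|$ on a subspace $\mathcal H\subseteq\mathcal L$ of dimension $w\ge1$, where $0<\eta\le1/2$. Let $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^{n\times n}$ have Lipschitz constant at most $1/(4\eta)$. Then for every $\rho>0$,*

$$\Pr\bigl(\|\mathcal A(X_0)-X^*\|\le\rho\bigr)\le36\rho/\sqrt w .$$

*Proof.* Let $\mathcal W=\{H-H_S:H\in\mathcal H\}$. For $W=H-H_S$ we have $\|W\|\ge\|H\|/2$ and $\mathcal PW=-\mathcal PH_S$. Hence $\dim\mathcal W=w$ and $\|\mathcal PW\|\le2\eta\|W\|$.

On the space of matrices vanishing on $S$, let $\Delta(X)$ be the orthogonal projection of $X-\mathcal A(\mathcal PX)$ onto $\mathcal W$. This map is Lipschitz. Almost everywhere, its derivative along $\mathcal W$ is within $1/2$ of the identity, so the symmetric part of that derivative is at least $I/2$.

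Consider the vector field $\Psi=\Delta/(\rho^2+\|\Delta\|^2)^{1/2}$. It takes values in the unit ball of $\mathcal W$. The derivative of $x\mapsto x/(\rho^2+\|x\|^2)^{1/2}$ is symmetric, with eigenvalues at least $\rho^2(\rho^2+\|x\|^2)^{-3/2}$. Therefore

$$\operatorname{div}\Psi\ge\frac w2\,\rho^2\bigl(\rho^2+\|\Delta\|^2\bigr)^{-3/2}\quad\text{almost everywhere}. \tag{15}$$

Let $\Omega$ have the entries $(f'/f)(X^*_{ij})$ off $S$ and zeros on $S$. The entries off $S$ are independent, with mean $0$ and variance $4\pi^2$. Since $f$ vanishes at $1$ and $2$, integration by parts gives

$$\mathbb E\operatorname{div}\Psi(X^*)=-\mathbb E\langle\Psi(X^*),\Omega\rangle\le\mathbb E\|\operatorname{proj}_{\mathcal W}\Omega\|\le2\pi\sqrt w .$$

The right side of (15) is always positive, and it is at least $w/(2^{5/2}\rho)$ on the event in the lemma. That event thus has probability at most $2^{7/2}\pi\rho/\sqrt w\le36\rho/\sqrt w$. □

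Our main result follows.

**Theorem 10.** *Let $2\le r\le n/20$ and $n\le N\le e^{cn/\lambda}$, with $c$, $\lambda$ and $S=S(n,r,N)$ as in Theorem 6. Let $0<\delta<1$. In the model of Section 1, with probability at least $1-\delta-o(1)$, the matrix $X^*$ is the only solution of (2) and*

$$\|X_k-X^*\|^2\ \ge\ c\Bigl(\frac\delta{36}\Bigr)^2\frac{nr}{\lambda\log N}\qquad\text{for all }0\le k\le N. \tag{16}$$

*The same statement holds with $X_k$ replaced by $\mathcal A(X_0)$, for any $(N+1)$-Lipschitz map $\mathcal A$ that depends measurably on $A$, $B$ and $S$ only.*

*Proof.* Condition on $A$ and $B$ for which the conclusions of Theorem 6 hold. If $X$ solves (2), then $H=X-X^*$ lies in $\mathcal L$ and $H_S\ge0$. So $X=X^*$.

Since $N+1\le N^2/4$, Lemma 9 applies with $\eta=N^{-2}$ and $\rho=\delta\sqrt w/36$. This proves the assertion about $\mathcal A$. By Lemma 8, $X_N$ is such a function of $X_0$, and $\|X_k-X^*\|$ is nonincreasing. This gives (16). □

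For example, the bound also holds for the $N$th iterate when $Y_k$ in (13) is multiplied by prescribed relaxation parameters $\omega_k\in[0,2]$. The reason is that $x\mapsto x+\omega_k[-x]_+$ is nonexpansive.

Finally, we show that for Lipschitz maps no pattern with a unique solution gives a much larger error.

**Theorem 11.** *Let $1\le r<n$ and $N\ge2$. Let $S$ be any set for which $X^*$ is the only solution of (2) with positive probability. Then there is an affine $(N+1)$-Lipschitz map $\mathcal A$, depending only on $A$, $B$, $S$ and $N$, with*

$$\mathbb E\|\mathcal A(X_0)-X^*\|^2\le\frac{nr\log(4n)}{2\log N}.$$

*Proof.* Let $q=\dim\mathcal L\le2nr$, and let $\sigma_1,\dots,\sigma_q\le1$ be the singular values of $H\mapsto H_S$ on $\mathcal L$. If a nonzero $H\in\mathcal L$ vanishes on $S$, then $X^*+tH$ is a solution for small $t$. So this map is injective with positive probability.

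Let $\mathcal T$ be the parametrization $(\alpha,\beta)\mapsto H$ in (4). Some $q\times q$ minor $\varphi$ of the map $(\alpha,\beta)\mapsto H_S$ is then a nonzero integer polynomial of degree $q$ in $U$ and $V$. We have

$$|\varphi|\le\sigma_1\cdots\sigma_q\,\|\mathcal T\|_2^q,\qquad\|\mathcal T\|_2^2\le\|U\|^2+\|V\|^2 .$$

Lemma 1(v) and Jensen's inequality yield

$$\mathbb E\sum_i\log(1/\sigma_i)\le q\bigl(1+\tfrac12\log(2nr)\bigr)\le2nr\log(4n).$$

So the expected number of indices with $\sigma_i<1/N$ is at most $2nr\log(4n)/\log N$.

Let $H_i\in\mathcal L$ be orthonormal right singular vectors. Then $X^*=X_0+\sum_i\xi_iH_i$ with $\xi_i=\langle X^*,H_i\rangle$. From $X^*_S=0$ we get

$$\xi_i=-\sigma_i^{-2}\langle X_0,(H_i)_S\rangle .$$

Define $\mathcal A(X_0)$ by using this formula when $\sigma_i\ge1/N$, and by replacing $\xi_i$ with $\langle\mathbb EX^*,H_i\rangle$ otherwise. The matrices $(H_i)_S/\sigma_i$ are orthonormal, so $\mathcal A$ is $(N+1)$-Lipschitz. Given $A$ and $B$, each replaced coefficient has variance at most $1/4$. Summing these variances proves the bound. □

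## 5. Examples

The constants in Section 3 have not been optimized, and we report no computations. The first example applies Theorem 10 to the stopping test. The second shows that the theorem needs both the two-sided structure and the condition $r\ge2$.

**Example 12.** Take $r=\lfloor n/20\rfloor$ and $N=\lfloor e^{cn}\rfloor$, so that $S$ is a union of five rectangles. By (13) and (14),

$$\|Y_{k+1}-Y_k\|\le\|X_{k+1}-X_k\|\le\|Y_k\|,\qquad\sum_k\|Y_k\|^2\le\|X_0-X^*\|^2\le4n^2 .$$

Hence Algorithm 7 stops within $N$ steps for every tolerance $\varepsilon\ge2n/\sqrt N$. This range includes exponentially small tolerances. By Theorem 10, with probability at least $0.99-o(1)$, the returned matrix is at distance $\Omega(\sqrt n)$ from the only solution.

**Example 13.** *In the model of Section 1, fix any $S$. Suppose that $r=1$, or that $B$ is replaced by $I_n$. Let $e_k$ be the distance from $X_k$ to the solution set. With probability $1-o(1)$,*

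$$e_k^2\le(1-n^{-12})^k\,e_0^2\qquad\text{for all }k .$$

*Proof.* By (14), it suffices to show that $e_k\le18n^5\|Y_k\|$. The arguments are standard (compare [7, 16]).

First let $r=1$. With probability $1-o(1)$, all $|u_i|$ and $|v_j|$ exceed $n^{-3/2}$. After rescaling (4), a correction $H_{ij}=u_iv_j(\alpha_j-\beta_i)$ gives a solution exactly when $(X_k)_{ij}+u_iv_j(\alpha_j-\beta_i)\ge0$ for all $i,j$.

These are difference constraints on $2n$ nodes, with arc lengths $(X_k)_{ij}/|u_iv_j|\ge-n^3\|Y_k\|$. They are consistent, so there is no negative cycle. Give each node the least length of a possibly empty path ending there. This is a solution with values in $[-2n^4\|Y_k\|,0]$. Hence $\|H\|\le2n^4\|U\|_2\|V\|_2\|Y_k\|\le18n^5\|Y_k\|$.

Now let $B=I_n$, so that the columns evolve separately. Consider a column $x^*$ of $X^*$ with zero set $J$, and let $x_k$ and $y_k$ be the corresponding columns of $X_k$ and $Y_k$. If $J\neq\emptyset$, let $\nu$ be the distance from $0$ to the boundary of $\operatorname{conv}\{u_i:i\in J\}$ in $\mathbb R^r$.

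The mean $\bar u$ of these vectors is normal with covariance $I/|J|$, and it is independent of the centred hull. If $\nu<t$, then $-\bar u$ lies in the closed $t$-neighbourhood of the centred hull. A supporting hyperplane shows that it leaves this convex set after a step of length $2t\sqrt r$ in one of the $2r$ signed coordinate directions. On each line in that direction, such points fill an interval of length at most $2t\sqrt r$. Thus

$$\Pr(\nu<t)\le4r^{3/2}t\sqrt{n/2\pi}\le2n^2t .$$

So with probability $1-o(1)$ we have $\nu\ge n^{-4}$ in every such column.

If the hull contains $0$, write $x_k=x^*+U\alpha$. Some $i\in J$ has $u_i^T\alpha\le-\nu\|\alpha\|$, so $\|x_k-x^*\|\le3n^{9/2}\|y_k\|$.

Otherwise there is a unit vector $\alpha$ with $u_i^T\alpha\ge\nu$ on $J$. Then $\hat x=x^*+U\alpha/(6\sqrt n)$ is a solution with all entries at least $\theta=n^{-9/2}/6$. If $J=\emptyset$, take $\hat x=x^*$. The vector

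$$x_k+\frac{\|y_k\|}{\theta+\|y_k\|}(\hat x-x_k)$$

is a solution. By (14), $\|\hat x-x_k\|\le\|\hat x-x_0\|\le\|\hat x\|\le3\sqrt n$, so this solution is within $18n^5\|y_k\|$ of $x_k$. Summing squares over the columns completes the proof. □

## 6. Conclusion

The convergence theorem of [1] cannot be supplemented by a polynomial bound on the number of steps needed to approach the solution. This remains true for Gaussian $A$ and $B$, the constraint $X\ge0$, and a unique solution chosen independently of the coefficients. For $K\log n\le r\le n/20$ and $n\le N\le e^{cn}$, a suitable zero pattern keeps the squared error at least of order $nr/\log N$ for $N$ steps.

The pattern depends on $N$, and the range $r>n/20$ is not treated. Theorem 11 shows near optimality for Lipschitz maps as a class. We have not proved a matching upper bound for Algorithm 7 itself.

## References

[1] N. Huang and C. Ma, "The iteration solution of matrix equation $AXB=C$ subject to a linear matrix inequality constraint," *Abstract and Applied Analysis*, vol. 2014, Article ID 705830, 2014.

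[2] Z.-Y. Peng, L. Wang, and J.-J. Peng, "The solutions of matrix equation $AX=B$ over a matrix inequality constraint," *SIAM Journal on Matrix Analysis and Applications*, vol. 33, pp. 554–568, 2012.

[3] A. Dax, "A hybrid algorithm for solving linear inequalities in a least squares sense," *Numerical Algorithms*, vol. 50, pp. 97–114, 2009.

[4] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[5] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review*, vol. 38, pp. 367–426, 1996.

[6] J.-L. Goffin, "On the non-polynomiality of the relaxation method for systems of linear inequalities," *Mathematical Programming*, vol. 22, pp. 93–103, 1982.

[7] J. Dunagan, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of condition numbers and complexity implications for linear programming," *Mathematical Programming*, vol. 126, pp. 315–350, 2011.

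[8] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak, "Sketching sparse matrices," arXiv:1303.6544, 2013.

[9] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM Journal on Matrix Analysis and Applications*, vol. 31, pp. 1621–1641, 2010.

[10] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM Journal on Matrix Analysis and Applications*, vol. 38, pp. 1227–1248, 2017.

[11] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[12] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geometric and Functional Analysis*, vol. 4, pp. 455–481, 1994.

[13] Ł. Grabowski, "Group ring elements with large spectral density," arXiv:1409.3212, 2014.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 317–366, North-Holland, 2001.

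[15] J. G. Wendel, "A problem in geometric probability," *Mathematica Scandinavica*, vol. 11, pp. 109–111, 1962.

[16] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM Journal on Control*, vol. 13, pp. 271–273, 1975.
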